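# Local Gaussian copula regression with unbounded states: how local can dependence predictability be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Gaussian copula regression links the local correlation at each pair of quantiles to a linear index of a state vector. We ask which coefficient functions yield a copula in every state. Let the state have full support and let the link $g$ be odd, smooth and increasing. On any convex region, predictability is then present everywhere or nowhere. On a compact square of quantile pairs, the slope can vary if and only if $\sup_\eta|\eta|g'(\eta)/(1-g(\eta)^2)<\infty$. The Fisher link violates this condition, while $\eta/\sqrt{1+\eta^2}$ satisfies it. If the model holds near the lower corner with a non-zero slope, the Fisher link forces Hüsler–Reiss tails in every state, and no link permits another tail copula at more than one value of the index. Finally, consider the Fisher link with a scalar state in $[-M,M]$, a bounded intercept, and a slope bounded away from zero and infinity. The largest variation of the slope on a compact square has exact order $1/\log M$, and $M^{-1/2}$ under a density bound.

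## 1 Introduction

Market conditions may affect the dependence between two returns differently in different parts of their joint distribution. The local Gaussian representation is a convenient way to study this. It writes any bivariate copula as a Gaussian copula whose correlation depends on the point of evaluation (Kolev et al., 2006; Chernozhukov et al., 2018). Mayer, Oka and Wied (2026), henceforth MOW, base a test of dependence predictability on the specification
$$
\rho(u;z)=\tanh\{\alpha(u)+\beta(u)^\top z\}. \tag{1}
$$
The intercept $\alpha$ is meant to leave the copula family unrestricted. The slope $\beta$ is meant to show where the state $z$ matters.

For example, the simulations of MOW use a Gaussian state and a slope that equals $1/2$ on $[0,0.5]^2$ and zero elsewhere. However, a surface $\rho(\cdot\,;z)$ need not generate a copula, and (1) requires that it do so for every value of the state. This raises two questions: (i) how much can $\beta$ vary across quantiles, and (ii) which copulas can occur once $\beta\ne0$?

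We answer both without assuming smooth coefficients or a copula density. Suppose the state has full support. On a convex region, the slope cannot be zero in one part and non-zero in another. If (1) holds on a square of quantile pairs, the slope is constant there. Constancy is caused by the link, and we identify exactly which links avoid it on compact squares. A change of link does not free the tails, however. When the model holds near the corner with a non-zero slope, Student $t$, Clayton and Gumbel tails can occur at no more than one value of the index. For the Fisher link, we also obtain sharp rates for bounded states and a shape restriction for models imposed only on the main diagonal.

The univariate counterpart of our problem is crossing in quantile and distribution regression (Foresi and Peracchi, 1995; Yang and Tokdar, 2017). If $\alpha(y)+\beta(y)z$ is non-decreasing in $y$ for all $|z|\le M$, then $|\beta(y)-\beta(y')|\le|\alpha(y)-\alpha(y')|/M$. The link is irrelevant, and the rate is $1/M$. That argument does not apply to (1), because a local correlation need not be monotone. We find that both conclusions change.

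The closest earlier results are in Chernozhukov et al. (2018, Section 2.3) and Chernozhukov et al. (2024, Section 2.3), in the 2026 versions of both papers. They show that a local correlation depending on only one of its two arguments is globally valid only if it is constant. The second paper also notes that validity imposes potentially testable restrictions. Chernozhukov et al. (2025) develop inference for bivariate distribution regression, assuming correct specification and compact covariate support. To our knowledge, the restrictions that the linear index places on $(\alpha,\beta)$ have not been determined.

Our approach is inspired by the no-arbitrage slope bounds and density formula for implied volatility (Lee, 2005; Gatheral, 2006), and by the parallel-shift problem of Rogers and Tehranchi (2010). For the tails we use the Gaussian limit theorem of Hüsler and Reiss (1989).

Section 2 sets up the problem. Sections 3 and 4 treat unbounded and bounded states, and Section 5 concludes. Proofs are in the appendix.

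**Notation.** $\Phi,\phi$ and $\Phi_2,\phi_2$ are the univariate and bivariate standard normal cdfs and densities. Subscripts $x,y$ denote partial derivatives, and mixed derivatives are distributional. $J$ is an interval with non-empty interior. The constant $K$ may change from line to line.

## 2 Model and coherence problem

We use normal scores $(x,y)=(\Phi^{-1}(u_1),\Phi^{-1}(u_2))$, so that a copula is a cdf on $\mathbb R^2$ with standard normal margins.

**Assumption 1.** The link $g:\mathbb R\to(-1,1)$ is an odd $C^2$ bijection with $g'>0$.

This assumption is maintained throughout. Put $h=\operatorname{artanh}\circ g$, so that the Fisher link $g=\tanh$ has $h(\eta)=\eta$. For $\mathcal U\subset\mathbb R^2$ and $(\alpha,\beta):\mathcal U\to\mathbb R\times\mathbb R^k$, define
$$
\eta_z=\alpha+\beta^\top z,\qquad \theta_z=h(\eta_z),\qquad F_z(x,y)=\Phi_2\big(x,y;\tanh\theta_z(x,y)\big).
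$$

**Definition 1.** The pair $(\alpha,\beta)$ is *coherent* on $\mathcal U\times\mathcal Z$ if, for each $z\in\mathcal Z$, the function $F_z$ is the restriction to $\mathcal U$ of a cdf with standard normal margins.

Copulas form a compact set under uniform convergence, so the set of admissible $z$ is closed. Assumption 2 of MOW therefore implies coherence at each date, with $\mathcal Z$ the support of the state. All results below apply date by date when there are structural breaks.

The following lemma expresses coherence on the Fisher scale.

**Lemma 1.** *Let $\theta:\mathcal U\to\mathbb R$, $\rho=\tanh\theta$ and $F=\Phi_2(x,y;\rho)$.*

*(1) Suppose $F$ is the restriction of a cdf with standard normal margins. Then $\theta$ is locally Lipschitz. Its derivative along any unit-speed segment in $\mathcal U$ is bounded in absolute value by a fixed continuous function of $(x,y,\theta)$. On horizontal and vertical segments, wherever the derivatives exist,*
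$$
P:=(y-\rho x)\theta_x\le1,\qquad Q:=(x-\rho y)\theta_y\le1. \tag{2}
$$

*(2) Suppose $\mathcal U$ is open and $\theta$ is locally Lipschitz. Then $F_{xy}$ is a Radon measure if and only if $\theta_{xy}$ is, in which case*
$$
F_{xy}=\phi_2(x,y;\rho)\big\{(1-P)(1-Q)+(1-\rho^2)(\theta_{xy}-\rho\,\theta_x\theta_y)\big\}. \tag{3}
$$
*If $\mathcal U=\mathbb R^2$, then $F$ is a cdf with standard normal margins if and only if (3) is a non-negative measure.*

## 3 Unbounded states

### 3.1 Localization of predictability

**Proposition 1.** *Let $\mathcal U$ be convex and let $(\alpha,\beta)$ be coherent on $\mathcal U\times\mathcal Z$.*

*(1) If $\mathcal Z$ contains a half-line with direction $e$, then $\beta^\top e$ is everywhere positive, everywhere negative, or identically zero.*

*(2) If $\mathcal Z=\mathbb R^k$, then $\beta=b\gamma$ for a constant vector $\gamma$ and a function $b>0$.*

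This covers every link, and it covers the diagonal segments used by MOW. With a full-support state and a model that holds on both segments, the lower-region and upper-region null hypotheses coincide.

In particular, the slope in their simulations cannot be the slope of a coherent model on a convex region meeting both parts. Smoothing the jump does not help. A patchwork copula is still a legitimate alternative for a power study, but its local correlation is not given by those coefficients.

### 3.2 The role of the link

Whether the function $b$ can vary depends on
$$
L(g):=\sup_{\eta}\frac{|\eta|\,g'(\eta)}{1-g(\eta)^2}=\sup_\eta|\eta|\,h'(\eta).
$$

**Proposition 2.**

*(1) If $L(g)=\infty$, every pair coherent on $J^2\times\mathbb R^k$ has constant $\beta$.*

*(2) If $L(g)<\infty$ and $J$ is compact, some pair coherent on $J^2\times\mathbb R^k$ has non-constant $\beta$.*

*(3) Suppose that $L(g)<\infty$ and $\sup_\eta\eta^2|g''(\eta)|<\infty$. For each $f\in C_c^2(\mathbb R^2)$ and $\gamma\in\mathbb R^k$, the pair $(0,e^{\varepsilon f}\gamma)$ is coherent on $\mathbb R^2\times\mathbb R^k$ for all small $\varepsilon>0$.*

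A finite $L(g)$ means in particular that $g$ approaches $\pm1$ no faster than polynomially. The links $\tanh$ and $2\Phi-1$ fall under part (1). The link $\eta/\sqrt{1+\eta^2}$ has $L(g)=1$ and falls under part (3).

For the Fisher link we obtain a complete classification.

**Corollary 1.** *Let $g=\tanh$ and $\beta\not\equiv0$. Then $(\alpha,\beta)$ is coherent on $\mathbb R^2\times\mathbb R^k$ if and only if $\beta$ is constant, $\alpha$ is locally Lipschitz, $\alpha_{xy}$ is a Radon measure, and*
$$
\{1-(y-rx)\alpha_x\}\{1-(x-ry)\alpha_y\}+(1-r^2)(\alpha_{xy}-r\alpha_x\alpha_y)\ge0 \tag{4}
$$
*as a measure, for every $r\in(-1,1)$.*

The copula need not be Gaussian: every sufficiently small multiple of a function in $C_c^2(\mathbb R^2)$ satisfies (4).

### 3.3 Quantile dependence on the main diagonal

If the index is imposed only on the diagonal, the slope may vary, but only in one way.

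**Proposition 3.** *Let $g=\tanh$, $k=1$ and $\mathcal U=\{(t,t):t\in J\}$, with $J$ compact. Regard $\alpha$ and $\beta$ as functions of $t$.*

*(1) If $(\alpha,\beta)$ is coherent on $\mathcal U\times\mathbb R$, then $|\beta|$ is non-increasing for $t\le0$ and non-decreasing for $t\ge0$.*

*(2) If $\beta$ is Lipschitz, has no zero, and satisfies $0\le\operatorname{sgn}(t)\beta'/\beta\le2/(1+|t|)$ almost everywhere, then $(0,\beta)$ is coherent on $\mathcal U\times\mathbb R$.*

Thus, in this setting, the specification itself implies that the slope is at least as large in each tail as nearer the median.

### 3.4 Tail dependence

The lower tail copula of a copula $C$ is $\Lambda(v_1,v_2)=\lim_{s\downarrow0}C(sv_1,sv_2)/s$, provided the limit exists for all $v_1,v_2>0$. The Hüsler–Reiss family is
$$
\Lambda_\kappa(v_1,v_2)=v_1\Phi\Big(-\kappa-\frac{\log(v_1/v_2)}{2\kappa}\Big)+v_2\Phi\Big(-\kappa-\frac{\log(v_2/v_1)}{2\kappa}\Big),
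$$
including the limits $\Lambda_0=v_1\wedge v_2$ and $\Lambda_\infty=0$.

**Proposition 4.** *In (1) and (3), let $J=(-\infty,t_0)$ and let $(\alpha,\beta)$ be coherent on $J^2\times\mathbb R^k$ with $\beta\not\equiv0$.*

*(1) If $g=\tanh$, there is a $\kappa\in(0,\infty]$ such that, for every $z$, the lower tail copula exists and equals $\Lambda_{\kappa\exp(-\beta^\top z)}$.*

*(2) Every such $\kappa$ occurs. For $g=\tanh$ and $\kappa<\infty$, the intercept*
$$
\alpha(x,y)=\log\frac{\max(|x|,2)+\max(|y|,2)}{2\kappa} \tag{5}
$$
*with any constant $\beta$ is coherent on $\mathbb R^2\times\mathbb R^k$ and attains $\kappa$. A constant intercept gives $\kappa=\infty$.*

*(3) For a general link, write $\beta=b\gamma$ as in Proposition 1. There is at most one value of $\gamma^\top z$ at which the lower tail copula exists and is not Hüsler–Reiss. There is none if $L(g)=\infty$.*

Three comments are in order.

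First, existence of the tail limit in part (1) is a conclusion. The tail dependence coefficient is $2\Phi(-\kappa e^{-\beta^\top z})$, so one number and the slope determine it in all states.

Second, the usual tail-dependent families are excluded. For finite $\kappa$, the quantity $1-\Lambda_\kappa(1,v)$ vanishes faster than any power of $v$ as $v\to\infty$. For the Clayton and survival Gumbel copulas it vanishes polynomially. For the Student $t$ copula it has a limit in $(0,1)$.

Third, the same statements hold in the upper tail, because the survival copula has local correlation $\rho(-x,-y)$.

## 4 Bounded states

We now ask how quickly the slope must flatten as the range of the state grows. Fix $g=\tanh$, $k=1$, a compact $J$ and a constant $B\ge2$. Consider the pairs that are coherent on $J^2\times[-M,M]$ and satisfy
$$
|\alpha|\le B,\qquad 1/B\le\beta\le B. \tag{6}
$$
Let $\omega(M)$ be the supremum of $\max_{J^2}\beta-\min_{J^2}\beta$ over these pairs. Define $\omega_0(M)$ in the same way, adding the requirement that $F_0$ have a density bounded by $B$ on the interior of $J^2$.

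**Proposition 5.** *As $M\to\infty$,*
$$
\omega(M)\asymp\frac1{\log M},\qquad \omega_0(M)\asymp\frac1{\sqrt M},
$$
*with constants depending only on $J$ and $B$. If $[-M,M]$ is replaced by $[0,M]$, both upper bounds remain valid for the oscillation of $\beta$ along the main diagonal.*

Both rates are much slower than the univariate rate $1/M$. The reason is that (2) pushes $\beta$ towards a function of $|x|\vee|y|$. Such a function has a kink on the diagonal, which creates negative mass in (3). The two rates measure how large a kink can be smoothed out, with and without help from the intercept.

The last statement of the proposition covers non-negative states such as volatility measures. If a pair with positive slope is coherent on $J^2\times[0,\infty)$, its slope is constant along the diagonal.

## 5 Concluding remarks

The local Gaussian representation is unrestricted, but combining it with a linear index in an unbounded state is not. Our results do not affect the null distribution of the MOW test, since $\beta=0$ is coherent with any copula. Nor do they restrict their empirical application, where the state is binary and the model is saturated.

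They do affect the interpretation of alternatives. A link such as $\eta/\sqrt{1+\eta^2}$ allows the size of the effect to vary across quantiles. An effect confined to one part of a convex region requires a bounded state or a different index.

We have not determined whether the exceptional index value in Proposition 4(3) can actually occur. It would also be useful to extend the analysis to models in which the state enters the margins as well as the correlation.

## Appendix A. Proof of Lemma 1

Put $G(x,y,\theta)=\Phi_2(x,y;\tanh\theta)$ and $\xi=(y-\rho x)\cosh\theta$. Since $\partial_\rho\Phi_2=\phi_2$ (Plackett, 1954),
$$
G_x=\phi(x)\Phi(\xi),\qquad G_\theta=(1-\rho^2)\phi_2=\frac{\phi(x)\phi(\xi)}{\cosh\theta}>0. \tag{A.1}
$$

### A.1 Proof of Lemma 1 (1)

The map $(x,y,\theta)\mapsto(x,y,G)$ is a diffeomorphism onto an open set, and $F$ is Lipschitz. Hence $\theta$ is locally Lipschitz. Every cdf with standard normal margins is 1-Lipschitz. Applying this to $F$ and to $G(\cdot,\cdot,\theta)$ gives $|\dot\theta|\le2/G_\theta$ along unit-speed segments.

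On a horizontal segment, $0\le F_x\le\phi(x)$. By (A.1), this reads
$$
-\frac{\Phi(\xi)}{\phi(\xi)}\le\frac{\theta_x}{\cosh\theta}\le\frac{\Phi(-\xi)}{\phi(\xi)}.
$$
Mills' inequality $|\xi|\Phi(-|\xi|)\le\phi(\xi)$ gives $\xi\theta_x\le\cosh\theta$, which is $P\le1$. The bound for $Q$ is symmetric. □

### A.2 Proof of Lemma 1 (2)

We use the following product rule. If $w$ is locally bounded, $\partial_yw$ is a Radon measure and $H$ is locally Lipschitz, then
$$
\partial_y(Hw)=H\,\partial_yw+H_yw. \tag{A.2}
$$
It follows by mollifying $H$, since the mollifications converge locally uniformly and their derivatives converge in $L^1_{\rm loc}$.

Apply (A.2) to $F_x=G_x+G_\theta\theta_x$ and to $\theta_x=(F_x-G_x)/G_\theta$. This proves the equivalence and gives
$$
F_{xy}=G_{xy}+G_{x\theta}\theta_y+G_{y\theta}\theta_x+G_{\theta\theta}\theta_x\theta_y+G_\theta\theta_{xy}.
$$
Differentiating (A.1) yields $G_{xy}=\phi_2$, $G_{x\theta}=-(x-\rho y)\phi_2$, $G_{y\theta}=-(y-\rho x)\phi_2$ and
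$$
G_{\theta\theta}=\{(x-\rho y)(y-\rho x)-\rho(1-\rho^2)\}\phi_2 .
$$
Substitution gives (3).

A continuous function on $\mathbb R^2$ has non-negative rectangle increments if and only if its mixed derivative is a non-negative measure. Moreover, $F$ always lies between the Fréchet bounds, so it has the required limits at infinity. This proves the last claim. □

## Appendix B. Proof of Proposition 1

For (1), let the half-line start at $z_0$, and replace $(\alpha,\beta)$ by $(\alpha+\beta^\top z_0,\beta^\top e)$. We may thus assume $k=1$ and $\mathcal Z=[0,\infty)$.

Fix a compact segment in $\mathcal U$. Lemma 1(1), applied at $z=0$ and $z=1$, shows that $\alpha$ and $\beta$ are Lipschitz along it. Consider a point where both are differentiable. If $z\ge0$ and $|\beta|z\le1$ at that point, then $|\eta_z|\le\max|\alpha|+1$. Lemma 1(1) therefore gives $|\dot\alpha+z\dot\beta|\le K$, with $K$ depending only on the segment, the link and $\max|\alpha|$.

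Comparing with $z=0$ gives $z|\dot\beta|\le2K$. Take $z=1/|\beta|$, or let $z\to\infty$ if $\beta=0$. We obtain
$$
|\dot\beta|\le2K|\beta|\quad\text{almost everywhere.}
$$
By Gronwall's inequality, $\beta$ vanishes on the whole segment or nowhere on it. Convexity and continuity prove (1).

For (2), apply (1) in every direction. The orthogonal complement of $\beta(x,y)$ does not depend on $(x,y)$, and neither does the sign of $\beta^\top e$. □

## Appendix C. Proofs of Proposition 2 and Corollary 1

Throughout, we may take $k=1$, by Proposition 1 and by using $\gamma^\top z$ as the state.

### C.1 Proof of Proposition 2 (1)

We may assume $\beta>0$. Work in the interior of $J^2$.

*Step 1: first derivatives.* At a point where $\alpha$ and $\beta$ are differentiable, put $q=\beta_x/\beta$ and $p=\alpha_x-q\alpha$. As $z$ varies, $\eta_z$ takes every real value at this point. Hence (2) gives
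$$
\{y-g(\eta)x\}\,h'(\eta)\,(p+q\eta)\le1\qquad\text{for all }\eta\in\mathbb R.
$$
Choose $\eta_n\to\infty$ with $\eta_nh'(\eta_n)\to\infty$. Insert $\pm\eta_n$, divide by $\eta_nh'(\eta_n)$, and recall that $h'$ is even. In the limit,
$$
(y-x)q\le0,\qquad (y+x)q\ge0.
$$
If $|y|>|x|$, the two prefactors have the same non-zero sign, so $q=0$. Together with the symmetric argument, this shows that almost everywhere
$$
\beta_x=0\ \text{ on }\{|y|>|x|\},\qquad \beta_y=0\ \text{ on }\{|x|>|y|\}. \tag{C.1}
$$

*Step 2: the mixed derivative.* We have $(\eta_z)_x=(\theta_z)_x/h'(\eta_z)$, and $1/h'(\eta_z)$ is positive and locally Lipschitz. By (3) and (A.2), $(\eta_z)_{xy}$ is a Radon measure whose singular part is a positive function times that of $(F_z)_{xy}$. Writing a superscript $s$ for singular parts, we get
$$
\alpha_{xy}^{s}+z\,\beta_{xy}^{s}\ge0\qquad\text{for all }z\in\mathbb R.
$$
Hence $\beta_{xy}^s=0$. By (C.1), $\beta_{xy}$ is supported on the Lebesgue null set $\{|x|=|y|\}$. Therefore $\beta_{xy}=0$, and $\beta(x,y)=f_1(x)+f_2(y)$.

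*Step 3.* For each interior point $x$ of $J$, the set $\{y\in J:|y|>|x|\}$ has positive length. So (C.1) gives $f_1'=0$ almost everywhere, and likewise $f_2'=0$. Continuity extends the conclusion to $J^2$. □

### C.2 Proof of Proposition 2 (2)

Choose $f,\chi\in C_c^2(\mathbb R)$ with $f$ non-constant on $J$ and $\chi=1$ on $J$. On all of $\mathbb R^2$, define
$$
\theta(x,y)=h(z)+\chi(y)\big\{h(ze^{\varepsilon f(x)})-h(z)\big\}.
$$
Since $|\partial_sh(ze^s)|\le L(g)$, the derivatives $\theta_x,\theta_y,\theta_{xy}$ are $O(\varepsilon)$ uniformly in $z$. They vanish outside a fixed compact set. The expression in braces in (3) is thus $1+O(\varepsilon)$, and $\theta$ generates a cdf for all $z$ once $\varepsilon$ is small. On $J^2$, it agrees with the model $(\alpha,\beta)=(0,e^{\varepsilon f(x)})$. □

### C.3 Proof of Proposition 2 (3)

With $\eta=ze^{\varepsilon f}$ and $\theta=h(\eta)$,
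$$
\theta_x=\varepsilon\eta h'f_x,\qquad \theta_y=\varepsilon\eta h'f_y,\qquad \theta_{xy}=\varepsilon\eta h'f_{xy}+\varepsilon^2(\eta h'+\eta^2h'')f_xf_y .
$$
The identity $(1-g^2)h''=g''+2g(1-g^2)(h')^2$ shows that $(1-g^2)\eta^2h''$ is bounded. The expression in braces in (3) is again $1+O(\varepsilon)$, uniformly in $(x,y,z)$. □

### C.4 Proof of Corollary 1

By Proposition 2(1) and Lemma 1, coherence forces $\beta$ to be constant, $\alpha$ to be locally Lipschitz and $\alpha_{xy}$ to be a Radon measure. Under these conditions, $\theta_z$ has the same derivatives as $\alpha$. At each point, $\tanh\theta_z$ ranges over $(-1,1)$ as $z$ varies.

Non-negativity of (3) for all $z$, and of (4) for all $r$, are therefore both equivalent to the following pair of conditions:

- $\alpha_{xy}^s\ge0$;
- at almost every point, (4) holds for all $r$ with $\alpha_{xy}$ replaced by its Lebesgue density.

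To obtain a common null set, use countably many dense values of $z$ or $r$, and then continuity. □

## Appendix D. Proof of Proposition 3

Let $d(t)=F_z(t,t)$, $\theta=\theta_z(t,t)$ and $\xi=te^{-\theta}$. By (A.1),
$$
d'(t)=\phi(t)\{2\Phi(\xi)+\phi(\xi)\theta'/\cosh\theta\}.
$$
The condition $0\le d'\le2\phi$, which every copula diagonal satisfies, is therefore
$$
-\frac{\Phi(\xi)}{\phi(\xi)}\le\frac{\theta'}{2\cosh\theta}\le\frac{\Phi(-\xi)}{\phi(\xi)}. \tag{D.1}
$$

For (1), Proposition 1 lets us assume that $\beta$ has no zero. Mills' inequality turns (D.1) into $t(\alpha'+z\beta')\le1+e^{2\theta}$. Divide by $|\beta z|$ and let $\beta z\to-\infty$. This gives $t\beta'/\beta\ge0$ almost everywhere.

For (2), extend $\beta$ continuously by constants outside $J$. Then $\theta'=q\theta$ with $q=\beta'/\beta$. By symmetry, it suffices to check (D.1) for $t>0$, where $0\le q\le2/(1+t)$.

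- If $\theta\ge0$, the middle term lies in $[0,1/(1+t)]$, and $0<\xi\le t$. The bound $\Phi(-\xi)/\phi(\xi)\ge1/(1+\xi)$, which follows from Birnbaum (1942), gives (D.1).
- If $\theta<0$, the middle term lies in $[-1,0]$, while $\Phi(\xi)/\phi(\xi)\ge1$.

Hence $D=d\circ\Phi^{-1}$ is non-decreasing and 2-Lipschitz on $[0,1]$, with $D(0)=0$, $D(1)=1$ and $D(u)\le u$. Every such function is the diagonal of the copula $\min\{u_1,u_2,(D(u_1)+D(u_2))/2\}$ (Fredricks and Nelsen, 1997). □

## Appendix E. Proof of Proposition 4

We use the theorem of Hüsler and Reiss (1989) in its tail copula form. If $s\downarrow0$ along a sequence and $(1-\rho_s)\log(1/s)\to\kappa^2\in[0,\infty]$, then
$$
s^{-1}\Phi_2\big(\Phi^{-1}(sv_1),\Phi^{-1}(sv_2);\rho_s\big)\to\Lambda_\kappa(v_1,v_2). \tag{E.1}
$$
For fixed $(v_1,v_2)$, the limit is continuous and strictly decreasing in $\kappa\in[0,\infty]$.

We replace $(x,y)$ by $(-x,-y)$ throughout this appendix. This leaves (2) and (3) unchanged, and the lower corner becomes $x,y\to+\infty$.

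### E.1 Proof of Proposition 4 (1)

By Proposition 2, $\beta$ is constant. Letting $\beta^\top z\to-\infty$ in (2) gives $\alpha_x\le1/(x+y)$ and $\alpha_y\le1/(x+y)$ for large $x,y$. Therefore
$$
w(x,y)=\tfrac12(x+y)e^{-\alpha(x,y)}
$$
is non-decreasing in each argument. It has a limit $\kappa\in(0,\infty]$ as $x\wedge y\to\infty$.

At $u=(sv_1,sv_2)$, both $x$ and $y$ are asymptotic to $\sqrt{2\log(1/s)}$. Since $1-\rho=2/(1+e^{2\theta})$,
$$
(1-\rho)\log(1/s)\sim\Big\{\frac4{(x+y)^2}+\frac{e^{2\beta^\top z}}{w^2}\Big\}^{-1}\to\kappa^2e^{-2\beta^\top z}.
$$
Now apply (E.1). □

### E.2 Proof of Proposition 4 (2)

Put $\ell(t)=\max(|t|,2)$ and $N=\ell(x)+\ell(y)$. Then $\alpha_x=\ell'(x)/N$ and $\alpha_{xy}=-\ell'(x)\ell'(y)/N^2$, with no singular part. Since $\ell(y)\ge y\ell'(x)$,
$$
N\{1-(y-rx)\alpha_x\}\ge\ell(x)+rx\ell'(x)\ge0.
$$
The middle expression equals $(1+r)|x|$ when $|x|>2$. The other factor in (4) is symmetric.

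The second term of (4), multiplied by $N^2$, is $-(1-r)(1+r)^2\ell'(x)\ell'(y)$. It vanishes almost everywhere unless $|x|,|y|>2$. In that case, $N^2$ times the left side of (4) is at least $(1+r)^2(|xy|-2)>0$.

Thus (4) holds, and Lemma 1(2) gives coherence. Finally, $w=\kappa$ for $x,y>2$. For a constant intercept, the copulas are Gaussian and $w\to\infty$. □

### E.3 Proof of Proposition 4 (3)

We may assume $k=1$ and $\beta>0$. Suppose that the tail copula $\Lambda$ in state $z_2$ exists and is not Hüsler–Reiss. Write $\eta=\eta_{z_2}$ and $\theta=\theta_{z_2}$. We compare two estimates of the variation of $\theta$ along a staircase.

*Step 1: the variation is large.* The function $\Lambda$ is monotone, homogeneous and bounded by $v_1\wedge v_2$. It is neither $\Lambda_0$ nor $\Lambda_\infty$. Hence $0<\Lambda(1,1)<1$, and $\Lambda>0$ everywhere.

Define $\kappa(v)\in[0,\infty)$ by $\Lambda(v)=\Lambda_{\kappa(v)}(v)$. Applying (E.1) along subsequences shows that
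$$
(1-\tanh\theta)\log(1/s)\to\kappa(v)^2\qquad\text{at }u=sv .
$$
The function $\kappa$ is homogeneous of degree zero and non-constant, and $\kappa(1,1)>0$. After exchanging coordinates if necessary, $\kappa(c,1)\ne\kappa(1,1)$ for some $c\in(0,1)$.

Define $t_n$ by $\Phi(-t_n)=c^n$. For $n\ge n_0$, let the staircase run from $D_n=(t_n,t_n)$ to $E_n=(t_{n+1},t_n)$, and then to $D_{n+1}$. The preceding limit gives
$$
\theta(D_n)=\tfrac12\log n+O(1),\qquad \theta(E_n)-\theta(D_n)\to\log\frac{\kappa(1,1)}{\kappa(c,1)}\ne0,
$$
where the last limit may be $+\infty$.

For large $n$, the total variation of $\theta$ up to $D_n$ is therefore at least a positive multiple of $n$, while its net change is $O(\log n)$. We reach a contradiction if either its positive or its negative variation is $O(\log n)$.

*Step 2: a bound from other states.* Parametrize the staircase by $\tau=x+y$. At $D_n$ we have $\tau=O(\sqrt n)$. For large $n_0$, both $x$ and $y$ are at least $\tau/3$ along the staircase.

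Put $q=\dot\beta/\beta$ and $p=\dot\alpha-q\alpha$, so that $\dot\eta_z=p+q\eta_z$ for every $z$. At a given point, apply (2) in the state whose index equals $-a\le0$. The correlation there is non-positive, so the prefactor in (2) is at least $\tau/3$. Thus, almost everywhere along the staircase,
$$
h'(a)(p-qa)\le3/\tau\qquad\text{for all }a\ge0. \tag{E.2}
$$

If $L(g)=\infty$, then $q=0$ by Proposition 2. Hence $\dot\theta=h'(|\eta|)p\le3/\tau$. The positive variation is $O(\log n)$, a contradiction.

*Step 3: the case $L(g)<\infty$.* Suppose there are two exceptional states $z_1<z_2$. The copula in state $z_1$ has positive tail dependence, so on the $n$th step it is at least a constant times $c^n$. The Gaussian copula with fixed correlation $g(1)$ is $o(c^n)$ there. Hence $\eta_{z_1}\ge1$ along the staircase if $n_0$ is large, and
$$
\eta\ge1+(z_2-z_1)\beta.
$$
The function $V=\log(\eta/\beta)$ is thus bounded below. By (E.2) with $a=0$,
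$$
\dot V=p/\eta\le\frac{3}{h'(0)\tau}.
$$
Its positive variation up to $D_n$ is $O(\log n)$. Being bounded below, it also has total variation $O(\log n)$.

Finally, (E.2) with $a=\eta$ gives
$$
\dot\theta=2\eta h'(\eta)\dot V-h'(\eta)(p-q\eta)\ge-2L(g)|\dot V|-3/\tau .
$$
The negative variation of $\theta$ is $O(\log n)$, which is the required contradiction. □

## Appendix F. Proof of Proposition 5

Here $M$ is large, and $K$ depends only on $J$ and $B$.

### F.1 Upper bounds

First suppose only coherence on $J^2\times[0,M]$. By (6) and Lemma 1(1) at $z=0,1$, the Lipschitz constants of $\alpha$ and $\beta$ are at most $K$. At $z=M$ we have $1-\rho\le Ke^{-2M/B}$, so (2) gives
$$
(y-x)\beta_x\le K/M,\qquad (x-y)\beta_y\le K/M. \tag{F.1}
$$

Let $\mu=(F_0)_{xy}$ and let $\lambda$ be Lebesgue measure, both on the interior of $J^2$. Formula (3) at state $0$ gives $\alpha_{xy}\le K(\mu+\lambda)$. At a state $z\in[1,M]$, it gives
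$$
\alpha_{xy}+z\beta_{xy}\ge-K(1+z)^2e^{2Bz}\lambda\ge-Ke^{3Bz}\lambda.
$$
Consequently,
$$
\beta_{xy}\ge-\nu,\qquad \nu:=K(\mu/z+e^{3Bz}\lambda). \tag{F.2}
$$

Let $\delta=M^{-1/2}$. Convolve $\beta$ and $\nu$ with a smooth probability density supported in $[-\delta/4,\delta/4]^2$, obtaining $\tilde\beta$ and $\tilde\nu$. Let $t$ be at distance at least $3\delta$ from the endpoints of $J$, and put $a=2K/(M\delta)$, with $K$ from (F.1).

By (F.1), we have $\tilde\beta_x\ge-a$ and $\tilde\beta_y\le a$ at $(t+\delta,t)$. Also, $\tilde\beta_x\le a$ at $(t+\delta,t+2\delta)$ and $\tilde\beta_y\ge-a$ at $(t-\delta,t)$. Integrating (F.2) across the diagonal gives
$$
-a\le\tilde\beta_x(t+\delta,t)\le a+\int_t^{t+2\delta}\tilde\nu(t+\delta,y)\,dy,
$$
$$
-a-\int_{t-\delta}^{t+\delta}\tilde\nu(x,t)\,dx\le\tilde\beta_y(t+\delta,t)\le a .
$$
Add these inequalities and integrate over $t$. The Lipschitz bound controls the mollification error, the shift back to the diagonal, and the ends of $J$, at a total cost of $K\delta$. With $\Sigma=\{|x-y|\le2\delta\}$, we obtain
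$$
\operatorname*{osc}_{t\in J}\beta(t,t)\le K\Big\{\frac1{M\delta}+\frac{\mu(\Sigma)}z+\delta e^{3Bz}\Big\}.
$$
Under the density bound, $\mu(\Sigma)\le K\delta$, and $z=1$ gives $KM^{-1/2}$. In general $\mu(\Sigma)\le1$, and $z=(\log M)/(12B)$ gives $K/\log M$. This proves the statement for $[0,M]$.

If the state $-M$ is also admissible, (2) gives $-(x+y)\beta_y\le K/M$. Combining this with (F.1),
$$
|\beta_y|\le K\min\Big\{1,\frac1{M(|x|-|y|)}\Big\}\qquad\text{for }|y|<|x|.
$$
Integration in $y$ yields $|\beta(x,y)-\beta(x,x)|\le K(\log M)/M$ whenever $|y|\le|x|$. The case $|x|\le|y|$ is symmetric. Both upper bounds therefore hold on $J^2$.

### F.2 Lower bounds

*Construction.* Fix a smooth, even, convex function $S$ with $S(t)=|t|/2$ for $|t|\ge1$. Put $S_\delta(t)=\delta S(t/\delta)$ and
$$
m(x,y)=\tfrac12(|x|+|y|)+S_\delta(|x|-|y|).
$$
Then $0\le m-(|x|\vee|y|)\le\delta/2$, and $m=|x|\vee|y|$ when $\big||x|-|y|\big|\ge\delta$.

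Choose a smooth $\psi:\mathbb R\to[0,1]$ such that $0\le\psi'\le1$, the derivative $\psi'$ has compact support in $(0,\infty)$, and $\psi(|t|)$ is non-constant on $J$. For small $\delta$, the function $\psi(m)$ is smooth on $\mathbb R^2$. Its derivatives are supported in a fixed square. Choose a smooth, compactly supported $\chi$ with values in $[0,1]$ that equals one on this square. Define
$$
\beta=1+\varepsilon A\,\psi(m),\qquad \alpha=\iota\varepsilon\chi\,\{S_\delta(x+y)-S_\delta(x-y)\},
$$
where
$$
(A,\delta,\iota)=(M^{-1/2},M^{-1/2},0)\quad\text{or}\quad(1/\log M,\;1/M,\;1).
$$
In both designs $AM\delta\le1$, and (6) holds for small $\varepsilon$. The oscillation of $\beta$ on $J^2$ is at least a positive multiple of $\varepsilon A$. In the first design $\alpha=0$, so the density bound holds as well.

It remains to prove coherence for $|z|\le M$, with $\varepsilon$ independent of $M$. Put $\theta=\alpha+z\beta$ and $\sigma=\operatorname{sgn}z$. Then $|\rho-\sigma|+(1-\rho^2)\le Ke^{-2|z|}$. All derivatives of $\theta$ vanish outside a fixed compact set.

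*First-order terms.* We have $|\alpha_x|\le K\varepsilon$ and $|\beta_x|\le\varepsilon A$. Moreover, $\beta_x$ has the sign of $x$ and vanishes unless $|y|\le|x|+\delta$. Hence
$$
(y-\sigma x)z\beta_x\le|z|\,|\beta_x|\,(|y|-|x|)\le\varepsilon AM\delta\le\varepsilon .
$$
Replacing $\sigma$ by $\rho$ costs at most $K\varepsilon|z|e^{-2|z|}$. Thus $P\le K\varepsilon$, and symmetrically $Q\le K\varepsilon$. Also,
$$
(1-\rho^2)|\theta_x\theta_y|\le K\varepsilon^2(1+|z|)^2e^{-2|z|}\le K\varepsilon .
$$

*The mixed derivative.* Let $T=\chi\{S_\delta''(x+y)+S_\delta''(x-y)\}$, so that $0\le T\le K/\delta$. Direct differentiation gives
$$
\alpha_{xy}\ge\iota\varepsilon T-K\varepsilon,\qquad |\beta_{xy}|\le\varepsilon A(K+T).
$$
Therefore
$$
(1-\rho^2)\theta_{xy}\ge-K\varepsilon-K\varepsilon\,e^{-2|z|}\,\frac{(A|z|-\iota)^+}{\delta}.
$$
In the first design, $A/\delta=1$, so the last term is $O(\varepsilon)$. In the second design, it vanishes for $|z|\le\log M$. For $|z|>\log M$, it is $O(\varepsilon)$ because $M|z|e^{-2|z|}\le|z|e^{-|z|}\le1$.

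The expression in braces in (3) is thus at least $(1-K\varepsilon)^2-K\varepsilon$, which is positive for a small fixed $\varepsilon$. By Lemma 1(2), both designs are coherent on $\mathbb R^2\times[-M,M]$. □
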